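```latex
\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ii}{\mathrm{i}}
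\newcommand{\pL}{\operatorname{p}_L}
\newcommand{\res}{\operatorname{res}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Fast dual splitting algorithms with rate $O(1/k^{2-2\theta/\pi})$\\
for monotone inclusions with asymmetry angle $\theta$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider solvable inclusions $0\in\cF(\x)+\A^\top\cG(\A\x)$, where $\cF$ and
$\cG$ are maximal monotone and $\cF$ is strongly monotone. Dual methods reduce
the dual residual at rate $O(1/k^2)$ when the inclusion comes from convex
minimization, and at rate $O(1/k)$ in general. We show that acceleration does not
require an objective function. Suppose that the Jacobians of the nonlinear map
$\cF^{-1}$ have numerical range in a sector of known half-angle
$\theta\in(0,\pi/2]$. Given a budget of $k$ evaluations of $\cF^{-1}$, a
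fixed-step dual method then reduces the dual residual and the squared primal
distance at rate $O(1/k^{2-2\theta/\pi})$, with a constant depending on $\theta$.
In high dimension, no deterministic method that accesses $\cF$ only through
$\cF^{-1}$ has a better order. In particular, the optimal rate of such methods for
$p$-cyclically monotone $\cF$ is $1/k^{2-2/p}$.
\end{abstract}

\section{Introduction}

This paper asks how much of the acceleration of dual proximal gradient methods
remains when the problem has no objective function. The problem is to find a zero
of the sum of two monotone operators, one of them strongly monotone. Progress is
measured by the dual residual. It is the counterpart of the dual proximal gradient
norm that Kim and Fessler~\cite{kf16} used to control the primal error, and it
makes sense without function values.

The starting point is Tseng's dual splitting method~\cite{tseng91}, which was
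designed for variational inequalities as well as for convex programs. For convex
programs it was accelerated in~\cite{bt14,goldstein14}. Kim and
Fessler~\cite{kf16} bounded the primal-dual gap by the dual proximal gradient norm
and obtained the rate $O(1/k^{1.5})$ for both. Later methods for making gradients
small~\cite{kf21,lee21} improved this to $O(1/k^2)$. All of these accelerated
analyses use the values of the dual function.

Equilibrium problems with asymmetric interactions have no such function. For them,
Halpern-type methods reduce the residual at rate
$O(1/k)$~\cite{diak20,kim21,lieder21}, and this order cannot be improved without
further assumptions~\cite{diak20,park22}. When the operator is given as a gradient
plus a Lipschitz monotone map, the gradient part can be
accelerated~\cite{chen17}, but the bound remains of order $1/k$. Intermediate rates
are classical for \emph{linear} equations, where they follow from polynomial
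approximation and conformal mapping~\cite{nevanlinna93}. That approach has been
applied to games in~\cite{azizian20,shugart25}. For nonlinear operators it gives
only local results.

We measure asymmetry by the half-angle $\theta$ of a sector that contains the
numerical ranges of the Jacobians. Gradients of convex functions have $\theta=0$,
and every Lipschitz monotone map has $\theta\le\pi/2$. We know of no earlier global
bound with an exponent larger than $1$ for nonlinear maps of a fixed angle
$\theta>0$. For a known $\theta\in(0,\pi/2]$ and a prescribed budget $k$, we
construct a method with rate
\begin{equation}\label{eq:alpha}
O(1/k^{\alpha}),\qquad \alpha:=2-\frac{2\theta}{\pi},
\end{equation}
whose constant depends on $\theta$. The angle is imposed only on the operator that
is handled by forward steps. The other one may be any maximal monotone operator.
We also prove a lower bound of the same order for deterministic dual methods in
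dimension $2k+3$. Thus every bound $\theta<\pi/2$ on the asymmetry gives a
polynomial speedup, and nonlinear problems have the same exponent as affine ones.
For $p$-cyclically monotone operators the exponent is $2-2/p$. It equals $1$ for
monotone operators ($p=2$) and tends to Nesterov's exponent $2$ as $p\to\infty$.

The main new tool is an inequality that takes the place of convexity. We span the
query points by a surface that solves an elliptic equation with an oblique boundary
condition, and we integrate the angle condition over that surface. The values of
the operator at all unqueried points of the surface cancel. A triangular
factorization of the resulting inequality gives the coefficients of the method, and
the isoperimetric inequality in a sector gives the exponent $\alpha$.

Two byproducts do not involve duality. A Lipschitz, strongly monotone map of angle
$\theta$ and condition number $\kappa$ can be inverted to relative accuracy
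$\epsilon$ with $O(\kappa^{1/\alpha}\log(1/\epsilon))$ evaluations, for fixed
$\theta$. Also, if a composition of $p\ge2$ proximal maps has a fixed point, its
fixed-point residual can be reduced at rate $O(1/k^{1+2/(p+1)})$.

Section~\ref{sec:prob} states the problem, its dual and the angle condition.
Section~\ref{sec:dual} recalls dual splitting and relates the dual residual to the
primal error. Section~\ref{sec:ineq} derives the new inequality, and
Section~\ref{sec:fds} turns it into a method with rate~\eqref{eq:alpha}.
Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conc} closes
with open questions. The two longer proofs are in the Appendix.

\section{Inclusion problem and its dual}\label{sec:prob}

\subsection{The problem}

Let $\cF$ and $\cG$ be maximal monotone operators on $\R^n$ and $\R^m$, let $\cF$
be $\sigma$-strongly monotone with $\sigma>0$, and let $\A\ne0$ be an $m\times n$
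matrix. We seek $\x_*$ with
\begin{equation}\tag{P}\label{eq:P}
0\in\cF(\x_*)+\A^\top\cG(\A\x_*).
\end{equation}
We assume that a solution exists, and it is then unique. The choice
$\cF=\partial f$, $\cG=\partial g$ gives the optimality condition for minimizing
$f(\x)+g(\A\x)$, the problem of~\cite{kf16,bt14}. Asymmetric traffic
assignment~\cite{tseng91} is an example in which $\cF$ is not a subdifferential.

\subsection{The dual problem}

The map $\cF^{-1}$ is defined everywhere and is $(1/\sigma)$-Lipschitz. Put
\[
\x(\y):=\cF^{-1}(\A^\top\y),\qquad T(\y):=\A\x(\y),\qquad C(\y):=-\cG^{-1}(-\y).
\]
Then $T$ is monotone and Lipschitz with constant $L:=\|\A\|^2/\sigma$, and $C$ is
maximal monotone. The dual of~\eqref{eq:P} is
\begin{equation}\tag{D}\label{eq:D}
0\in T(\y_*)+C(\y_*).
\end{equation}
It has a solution because~\eqref{eq:P} does, and every solution satisfies
$\x(\y_*)=\x_*$. We fix a solution $\y_*$ and a starting point $\y_0$, and write
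\[
R:=\|\y_0-\y_*\|,\qquad \res(\y):=\dist\bigl(0,\,T(\y)+C(\y)\bigr).
\]
A resolvent of $C$ costs one resolvent of $\cG$, since
$(I+cC)^{-1}(\w)=\w+c\,(I+c^{-1}\cG)^{-1}(-\w/c)$ for $c>0$.

\subsection{The angle condition}

Throughout the paper $\theta\in(0,\pi/2]$, and $\alpha\in[1,2)$ is given
by~\eqref{eq:alpha}. A real square matrix $J$ \emph{has angle $\theta$} if
$\bv^*J\bv$ lies in the closed sector $\{\rho e^{\ii\varphi}:\rho\ge0,\
|\varphi|\le\theta\}$ for every complex vector $\bv$. Equivalently, for all real
$\ba,\bb$,
\begin{equation}\label{eq:angle}
\sin\theta\,\bigl(\ip{J\ba}{\ba}+\ip{J\bb}{\bb}\bigr)
+\cos\theta\,\bigl(\ip{J\ba}{\bb}-\ip{J\bb}{\ba}\bigr)\ge0 .
\end{equation}
Here $\theta$ is only an upper bound. If the symmetric part $S$ of $J$ is positive
definite, \eqref{eq:angle} says that $\|S^{-1/2}(J-S)S^{-1/2}\|\le\tan\theta$. An
equivalent measure of asymmetry is used for traffic equilibria
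in~\cite{perakis07}.

A Lipschitz map \emph{has angle $\theta$} if its Jacobian does almost everywhere.

\begin{assumption}\label{as}
The map $\cF^{-1}$ has angle $\theta$.
\end{assumption}

The matrices satisfying~\eqref{eq:angle} form a closed convex cone, and the
condition is preserved by $J\mapsto J^\top$ and $J\mapsto\A J\A^\top$. Hence
mollification preserves the angle of a map. So do pointwise limits of uniformly
Lipschitz maps, because their Jacobians converge weakly. Mollifying $\cF^{-1}$ and
passing to the limit shows that $T$ has angle $\theta$ under
Assumption~\ref{as}.

Recall that an operator is \emph{$p$-cyclically monotone}, for an integer $p\ge2$,
if $\sum_{j=1}^p\ip{\bu_j}{\x_j-\x_{j+1}}\ge0$ for all points $(\x_j,\bu_j)$ of its
graph, where $\x_{p+1}=\x_1$. Subdifferentials have this property for every $p$.

\begin{lemma}\label{lem:examples}
A matrix is $p$-cyclically monotone if and only if it has angle $\pi/p$. Moreover:
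\begin{enumerate}
\item[(i)] If $\cF$ is $p$-cyclically monotone, Assumption~\ref{as} holds with
$\theta=\pi/p$.
\item[(ii)] Assumption~\ref{as} holds if $\cF=\cF_0+\partial f$, where $f$ is
proper, closed and convex, and $\cF_0$ is differentiable with Jacobians of angle
$\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is due to Asplund~\cite{asplund70}, and we recall why it holds. Let
$\omega=e^{2\pi\ii/p}$ and expand a cycle as
$\ba_j=p^{-1/2}\sum_{l=0}^{p-1}\omega^{jl}\bv_l$. Then
\begin{equation}\label{eq:dft}
\sum_{j=1}^p(\ba_j-\ba_{j+1})^*J\ba_j
=\sum_{l=1}^{p-1}(1-\omega^{-l})\,\bv_l^*J\bv_l,
\qquad \arg(1-\omega^{-l})=\frac\pi2-\frac{\pi l}{p}.
\end{equation}
If $J$ has angle $\pi/p$, every term on the right has nonnegative real part. For
the converse with $p\ge3$, take $\bv_1$ arbitrary, $\bv_{p-1}=\bar\bv_1$, and all
other $\bv_l$ zero. This gives~\eqref{eq:angle}. For $p=2$, both properties mean
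that $J$ is monotone.

Let $J$ be the Jacobian of $\cF^{-1}$ at a point $\bu$ of differentiability. In
case~(i), reversing cycles shows that $\cF^{-1}$ is $p$-cyclically monotone.
Applying this to $\bu+\epsilon\ba_j$, dividing by $\epsilon^2$ and letting
$\epsilon\to0$ shows that $J$ is too.

In case~(ii), let $J_0$ be the Jacobian of $\cF_0$ at $\cF^{-1}(\bu)$. For every
$\bu'$ we have $\bu'-\cF_0(\cF^{-1}(\bu'))\in\partial f(\cF^{-1}(\bu'))$. The same
limit shows that $J^\top(I-J_0J)$ is $p$-cyclically monotone for all $p$, so it has
angle $\theta$. Therefore $J^\top=J^\top(I-J_0J)+J^\top J_0J$ has angle $\theta$.
\end{proof}

\section{Dual-based splitting methods}\label{sec:dual}

\subsection{Dual forward-backward method}

The method of~\cite{tseng91} iterates the map
\[
\pL(\w):=(I+L^{-1}C)^{-1}\bigl(\w-L^{-1}T(\w)\bigr),
\]
which for convex programs is the dual proximal gradient step. One step yields the
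computable vector
\begin{equation}\label{eq:r}
\br(\w):=L(\w-\pL(\w))+T(\pL(\w))-T(\w)\in(T+C)(\pL(\w)),
\end{equation}
and so $\res(\pL(\w))\le\|\br(\w)\|\le2L\|\w-\pL(\w)\|$. Halpern's iteration
applied to $\pL$ makes the right side $O(LR/k)$~\cite{lieder21}. This is the rate
that we improve.

\subsection{Relating the dual residual to the primal error}

When $\cG=\partial g$ with $g$ convex and finite, the natural primal error at
$\x(\y)$ is the gap of the variational inequality,
\[
\gap(\y):=\sup_{\x}\,\bigl\{\ip{\A^\top\y}{\x(\y)-\x}+g(\A\x(\y))-g(\A\x)\bigr\}.
\]
Note that $\A^\top\y\in\cF(\x(\y))$. If $\cF=\partial f$, the gap bounds the error
in the primal function. The second part of the next lemma adapts the gap estimate
of~\cite[Section~4]{kf16}.

\begin{lemma}\label{lem:primal}
For any $\y$ and $\br\in(T+C)(\y)$,
\[
\sigma\|\x(\y)-\x_*\|^2\le\|\br\|\,\|\y-\y_*\| .
\]
If $\cG=\partial g$ with $g$ convex and $\gamma$-Lipschitz, then also
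$\sigma\|\x(\y)-\x_*\|^2\le\gap(\y)\le2\gamma\|\br\|$.
\end{lemma}

\begin{proof}
Strong monotonicity of $\cF$ and monotonicity of $C$ give
\[
\sigma\|\x(\y)-\x_*\|^2\le\ip{T(\y)-T(\y_*)}{\y-\y_*}\le\ip{\br}{\y-\y_*}.
\]
The middle term is at most $\gap(\y)$, as one sees by taking $\x=\x_*$ and using
$-\y_*\in\partial g(\A\x_*)$. Next write $\br=\A\x(\y)-\z$ with
$-\y\in\partial g(\z)$. Then $\|\y\|\le\gamma$ and
$g(\A\x)\ge g(\z)-\ip{\y}{\A\x-\z}$ for all $\x$. Hence
$\gap(\y)\le\ip{\y}{\br}+g(\A\x(\y))-g(\z)\le2\gamma\|\br\|$.
\end{proof}

It therefore suffices to make the dual residual small.

\section{An inequality that replaces convexity}\label{sec:ineq}

\subsection{Preliminaries}

Fix an integer $N\ge1$. In the plane with coordinates $(\xi,\eta)$, define a
rectangle, $N$ segments on its bottom side, and a weight:
\[
\Omega:=(0,2N)\times(0,N),\qquad
I_j:=[j-\tfrac12,\,j]\times\{0\}\quad(1\le j\le N),\qquad
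W:=(1+\xi)^\alpha .
\]
Let $\cH$ be the space of real functions $u\in H^1(\Omega)$ whose trace vanishes on
the top side and is constant on each $I_j$. Write $[u]\in\R^N$ for the vector of
these constants. We give $\cH$ the Hilbert norm
$\|u\|_W:=(\int_\Omega W|\nabla u|^2)^{1/2}$, and we define
\[
\cB(\psi,u):=\int_\Omega W\Bigl(\sin\theta\,(\psi_\xi u_\xi+\psi_\eta u_\eta)
+\cos\theta\,(\psi_\xi u_\eta-\psi_\eta u_\xi)\Bigr).
\]
The integrand pairs $\nabla\psi$ with a rotation of $\nabla u$, so
\begin{equation}\label{eq:coercive}
|\cB(\psi,u)|\le\|\psi\|_W\|u\|_W,\qquad \cB(u,u)=\sin\theta\,\|u\|_W^2 .
\end{equation}

By the Lax--Milgram theorem, each $\ba\in\R^N$ determines a unique $u_\ba\in\cH$
such that $[u_\ba]=\ba$ and $\cB(\psi,u_\ba)=0$ for all $\psi\in\cH$ with
$[\psi]=0$. The function $u_\ba$ is linear in $\ba$. Hence there is an $N\times N$
matrix $P$, depending only on $N$ and $\theta$, with
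\begin{equation}\label{eq:Pdef}
\cB(\psi,u_\ba)=[\psi]^\top P\ba\qquad\text{for all }\psi\in\cH,\ \ba\in\R^N .
\end{equation}

\subsection{The inequality}

\begin{lemma}\label{lem:ineq}
Let $T:\R^m\to\R^m$ be any Lipschitz map of angle $\theta$. For all
$\y,\w_1,\dots,\w_N\in\R^m$,
\begin{equation}\label{eq:ineq}
\sum_{j,l=1}^N P_{jl}\,\ip{T(\w_j)-T(\y)}{\w_l-\y}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By mollification we may assume that $T$ is smooth. With $\e_l$ the coordinate
vectors of $\R^N$, define the surface
\[
X:=\y+\sum_{l=1}^N u_{\e_l}\,(\w_l-\y):\ \Omega\to\R^m .
\]
It equals $\w_j$ on $I_j$ and $\y$ on the top side. The components of
$Y:=T(X)-T(\y)$ therefore belong to $\cH$, and $Y=T(\w_j)-T(\y)$ on $I_j$.
By~\eqref{eq:Pdef}, the left side of~\eqref{eq:ineq} is the sum of
$\cB(Y^{(i)},X^{(i)})$ over the $m$ components. By the chain rule, with $J$ the
Jacobian of $T$ at $X$, this sum equals
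\[
\int_\Omega W\Bigl(\sin\theta\,\bigl(\ip{JX_\xi}{X_\xi}+\ip{JX_\eta}{X_\eta}\bigr)
+\cos\theta\,\bigl(\ip{JX_\xi}{X_\eta}-\ip{JX_\eta}{X_\xi}\bigr)\Bigr).
\]
The integrand is nonnegative by~\eqref{eq:angle}.
\end{proof}

The matrix $P$ plays the role that Zames--Falb multipliers play for gradients
in~\cite{lessard16}. Those multipliers are justified by a potential, which is not
available here.

\subsection{Triangular factors of the inequality}

By~\eqref{eq:coercive}, $\ba^\top P\ba>0$ for $\ba\ne0$, so all principal minors of
$P$ are positive. Gaussian elimination, starting from the last index, gives
\begin{equation}\label{eq:factor}
P=V^\top\operatorname{diag}(d_1,\dots,d_N)\,U,\qquad d_j>0,
\end{equation}
where $U$ and $V$ are lower triangular with unit diagonal. Denote their row sums by
\[
\tau_j:=(U\one)_j,\qquad \tilde\tau_j:=(V\one)_j .
\]
In the method below, $d_j\tau_j^2$ determines the size of the $j$th forward step,
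and $d_j\tau_j\tilde\tau_j$ determines the progress it makes. The next lemma says
that steps of bounded size give total progress of order $N^\alpha$.

\begin{lemma}\label{lem:coef}
There is an absolute constant $K_0$ such that, for all $N$, $\theta$ and
$1\le j\le N$,
\[
\tau_j\ge0,\qquad \tilde\tau_j\ge0,\qquad
d_j\tau_j^2\le\frac{K_0}{\sin^5\theta},\qquad
\sum_{l=1}^N d_l\tau_l\tilde\tau_l\ge\frac{\sin\theta}{6}\,N^\alpha .
\]
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{app:coef}.
\end{proof}

\section{Fast dual splitting with rate $O(1/k^{2-2\theta/\pi})$}\label{sec:fds}

Unless stated otherwise, in this section $T$ is any $L$-Lipschitz map of angle
$\theta$ on $\R^m$, $C$ is any maximal monotone operator, and $\y_*$ is a zero of
$T+C$.

The fast dual splitting (FDS) method below uses $U$ to combine past points and $V$
to combine past operator values. Each step is a forward-backward-forward step of
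Tseng~\cite{tseng00} for the combined map. Similar correction steps appear in the
accelerated scheme of~\cite{monteiro13}. The idea of reading a method off the
multipliers of its proof is familiar from~\cite{drori20}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|}
\hline
The FDS method\\
\hline
Input: $N$, $\theta$, $L$, and $\s_0=\y_0$. Set\\
\quad $h=1/(L\max_j d_j\tau_j^2)$,\quad $c_j=h\,d_j\tau_j\tilde\tau_j$,\quad
$S_N=\sum_{j=1}^Nc_j$.\\
Step $j$. ($1\le j\le N$) With the maps\\
\qquad $M_j(\y):=\tau_j\y-\sum_{l<j}U_{jl}\w_l$,\\
\qquad $T_j(\y):=h\,d_j\tau_j\bigl(T(M_j(\y))+\sum_{l<j}V_{jl}T(\w_l)\bigr)$, compute\\
\quad $\y_j=(I+c_jC)^{-1}\bigl(\s_{j-1}-T_j(\s_{j-1})\bigr)$\\
\quad $\w_j=M_j(\y_j)$\\
\quad $\s_j=\y_j-T_j(\y_j)+T_j(\s_{j-1})$\\
Output: $\bar\y=S_N^{-1}\sum_{j=1}^Nc_j\y_j$.\\
\hline
\end{tabular}
\end{center}

If $c_j=0$, the resolvent is read as the identity. A step uses two evaluations of
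$T$ and one resolvent. By Lemma~\ref{lem:coef}, $c_j\ge0$ and
\begin{equation}\label{eq:SN}
S_N\ge\frac{N^\alpha}{K_\theta L},\qquad K_\theta:=\frac{6K_0}{\sin^6\theta}.
\end{equation}

\begin{theorem}\label{thm:fds}
Let $C$ be $\mu$-strongly monotone with $\mu\ge0$. For every $\y$ and every
$\br\in(T+C)(\y)$, the output of FDS satisfies
\begin{equation}\label{eq:fds}
\ip{\br}{\bar\y-\y}+\mu\|\bar\y-\y\|^2
\le\frac{\|\y_0-\y\|^2}{2S_N}
\le\frac{K_\theta L\,\|\y_0-\y\|^2}{2N^\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
The updates give $\s_{j-1}-\s_j=T_j(\y_j)+c_j\bv_j$, where $\bv_j\in C(\y_j)$ if
$c_j>0$ and $\bv_j:=0$ otherwise. By the choice of $h$, the map $T_j$ is
$1$-Lipschitz, so $\|\s_j-\y_j\|\le\|\s_{j-1}-\y_j\|$. Summing the identity
\[
2\ip{\s_{j-1}-\s_j}{\y_j-\y}
=\|\s_{j-1}-\y\|^2-\|\s_j-\y\|^2+\|\s_j-\y_j\|^2-\|\s_{j-1}-\y_j\|^2
\]
over $j$, we obtain
\begin{equation}\label{eq:tele}
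\sum_{j=1}^N\ip{T_j(\y_j)+c_j\bv_j}{\y_j-\y}\le\tfrac12\|\y_0-\y\|^2 .
\end{equation}
The definitions of $\w_j$, $T_j$ and $c_j$ give
\[
\tau_j(\y_j-\y)=\sum_{l\le j}U_{jl}(\w_l-\y),\qquad
T_j(\y_j)-c_jT(\y)=h\,d_j\tau_j\sum_{l\le j}V_{jl}\bigl(T(\w_l)-T(\y)\bigr).
\]
By~\eqref{eq:factor}, the sum $\sum_j\ip{T_j(\y_j)-c_jT(\y)}{\y_j-\y}$ is thus $h$
times the left side of~\eqref{eq:ineq}, and it is nonnegative. Subtracting it
from~\eqref{eq:tele} leaves
\[
\sum_{j=1}^Nc_j\ip{T(\y)+\bv_j}{\y_j-\y}\le\tfrac12\|\y_0-\y\|^2 .
\]
Since $\br-T(\y)\in C(\y)$, each inner product with $c_j>0$ is at least
$\ip{\br}{\y_j-\y}+\mu\|\y_j-\y\|^2$. Jensen's inequality and~\eqref{eq:SN} finish
the proof.
\end{proof}

To pass from~\eqref{eq:fds} to the residual, we use recursive regularization. This
device is due to Allen-Zhu~\cite{allenzhu18}. It was applied to monotone operators
in~\cite{chenluo24}, and a version without logarithmic loss appears
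in~\cite{lan23}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|}
\hline
The regularized FDS (RFDS) method\\
\hline
Input: an integer $Q\ge0$, $\theta$, $L$, and $\bar\y_0=\y_0$. Set $C_0=C$.\\
Stage $q$. ($1\le q\le Q$)\\
\quad $\mu_q=2^{q-1-Q}L$,\qquad $C_q(\y)=C_{q-1}(\y)+\mu_q(\y-\bar\y_{q-1})$\\
\quad Let $N_q$ be the smallest $N$ with $\mu_qS_N\ge8$.\\
\quad Let $\bar\y_q$ be the output of FDS for $(T,C_q)$ with $N=N_q$, started at
$\bar\y_{q-1}$.\\
Output: $\hat\y=\pL(\bar\y_Q)$ and $\hat\br=\br(\bar\y_Q)$, formed with $T$ and $C$
as in~\eqref{eq:r}.\\
\hline
\end{tabular}
\end{center}

A resolvent of $C_q$ is one resolvent of $C$ at a shifted and rescaled point. By
\emph{RFDS with budget $k\ge2$} we mean the choice of the largest $Q$ that needs at
most $k$ evaluations of $T$. The method does not use $R$.

\begin{theorem}\label{thm:res}
There is an absolute constant $K$ such that RFDS with budget $k\ge2$ returns
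$\hat\y$ and $\hat\br\in(T+C)(\hat\y)$ with
\[
\|\hat\br\|\le\frac{K}{\sin^6\theta}\,\frac{LR}{k^{\alpha}},
\qquad \|\hat\y-\y_*\|\le3R .
\]
\end{theorem}

\begin{proof}
Let $\y_0^*:=\y_*$, and for $q\ge1$ let $\y_q^*$ be the zero of $T+C_q$. The point
$\y_q^*$ is the image of $\bar\y_{q-1}$ under a resolvent of $T+C_{q-1}$, and that
resolvent fixes $\y_{q-1}^*$. Firm nonexpansiveness gives
\[
\|\bar\y_{q-1}-\y_q^*\|^2+\|\y_q^*-\y_{q-1}^*\|^2\le\|\bar\y_{q-1}-\y_{q-1}^*\|^2 .
\]
Theorem~\ref{thm:fds} with $\y=\y_q^*$ and $\br=0$ gives
$\|\bar\y_q-\y_q^*\|\le\frac14\|\bar\y_{q-1}-\y_q^*\|$. By induction,
\[
\|\bar\y_q-\y_q^*\|\le4^{-q}R,\qquad
\max\bigl\{\|\bar\y_{q-1}-\y_q^*\|,\ \|\y_q^*-\y_{q-1}^*\|\bigr\}\le4^{1-q}R .
\]
Summing geometric series, we get $\|\bar\y_{q-1}-\y_Q^*\|\le\frac43\,4^{1-q}R$ and
$\|\bar\y_Q-\y_*\|\le\frac43R$.

The vector $\sum_{q}\mu_q(\bar\y_{q-1}-\y_Q^*)$ belongs to $(T+C)(\y_Q^*)$ and has
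norm at most $\frac83\,2^{-Q}LR$. Resolvents are nonexpansive, so
$\|\y_Q^*-\pL(\y_Q^*)\|\le\frac83\,2^{-Q}R$. The map $\pL$ is $2$-Lipschitz and
fixes $\y_*$. Therefore $\|\hat\y-\y_*\|\le\frac83R$ and
\[
\|\hat\br\|\le2L\|\bar\y_Q-\pL(\bar\y_Q)\|
\le2L\bigl(\tfrac83\,2^{-Q}+3\cdot4^{-Q}\bigr)R\le12\cdot2^{-Q}LR .
\]

By~\eqref{eq:SN}, $N_q\le\lceil(8K_\theta2^{Q+1-q})^{1/\alpha}\rceil$. Since
$1\le\alpha\le2$, the number $2+2\sum_qN_q$ of evaluations is at most an absolute
constant times $(K_\theta2^Q)^{1/\alpha}$. The budget does not allow $Q+1$ stages,
so $2^{-Q}$ is at most an absolute constant times $K_\theta/k^\alpha$.
\end{proof}

Combining Theorem~\ref{thm:res} with Lemmas~\ref{lem:examples}
and~\ref{lem:primal} gives the primal rates.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, apply RFDS with budget $k\ge2$ to~\eqref{eq:D}. It uses
at most $k$ evaluations of $\cF^{-1}$ and at most $k$ resolvents of $\cG$, and
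\[
\res(\hat\y)\le\frac{K}{\sin^6\theta}\,\frac{LR}{k^{2-2\theta/\pi}},\qquad
\sigma\|\x(\hat\y)-\x_*\|^2\le\frac{3K}{\sin^6\theta}\,\frac{LR^2}{k^{2-2\theta/\pi}} .
\]
If $\cG=\partial g$ with $g$ convex and $\gamma$-Lipschitz, then also
\[
\gap(\hat\y)\le\frac{2K}{\sin^6\theta}\,\frac{L\gamma R}{k^{2-2\theta/\pi}} .
\]
If $\cF$ is $p$-cyclically monotone, these bounds hold with $\theta=\pi/p$, and the
exponent is $2-2/p$.
\end{theorem}

Theorem~\ref{thm:res} also has two consequences outside the dual setting.

\begin{corollary}\label{cor:linear}
Suppose that $T+C$ is $\mu$-strongly monotone with a known $\mu\in(0,L]$, and let
$\epsilon\in(0,1/2]$. Restarted RFDS finds $\y$ with $\|\y-\y_*\|\le\epsilon R$
after $O((L/\mu)^{1/\alpha}\log(1/\epsilon))$ evaluations of $T$, where the constant
depends only on $\theta$.
\end{corollary}

\begin{proof}
We have $\mu\|\hat\y-\y_*\|\le\|\hat\br\|$. So each run whose budget $k\ge2$
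satisfies $k^\alpha\ge2KL/(\mu\sin^6\theta)$ halves the distance to $\y_*$.
\end{proof}

\begin{corollary}\label{cor:comp}
Let $\Psi$ be a composition of the proximal maps of $p\ge2$ proper closed convex
functions, and let $\y_*$ be a fixed point of $\Psi$. With $k\ge2$ evaluations of
$\Psi$, RFDS finds $\hat\y$ such that
\[
\|\hat\y-\Psi(\hat\y)\|\le\frac{128K\,R}{k^{1+2/(p+1)}} .
\]
\end{corollary}

\begin{proof}
Take $T=I-\Psi$, $C=0$ and $L=2$. It suffices to show that $T$ has angle
$\theta=\frac\pi2-\frac{\pi}{p+1}\ge\frac\pi6$. After mollification, the proximal
maps have symmetric Jacobians $J_1,\dots,J_p$ with spectra in $[0,1]$. For a complex
vector $\bv_0$, put $\bv_l:=J_l\bv_{l-1}$ for $1\le l\le p$, and $\bv_{-1}:=\bv_p$.
Then
\[
\bv_0^*(I-J_p\cdots J_1)\bv_0
=\sum_{l=0}^p\bv_l^*(\bv_l-\bv_{l-1})+\sum_{l=1}^p\bv_{l-1}^*J_l(I-J_l)\bv_{l-1}.
\]
The first sum lies in the sector of half-angle $\theta$, by the Fourier expansion
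used in~\eqref{eq:dft} for cycles of length $p+1$. The second sum is nonnegative.
The angle is preserved when the mollification is removed.
\end{proof}

For example, a limit cycle of cyclic projections onto three closed convex sets, if
one exists, can be approached with residual $O(1/k^{1.5})$. Such cycles have no
variational characterization~\cite{baillon12}.

\begin{remark}
The coefficients of FDS depend only on $N$, $\theta$ and $L$, so they can be
computed in advance. We have no closed form for them, and the analysis takes them
to be exact. FDS stores $O(N)$ vectors. The method uses the computed values of $h$
and $S_N$, so the crude constant $K_0$ enters only the bounds.
\end{remark}

\begin{remark}
If $\theta$ is unknown and $k\ge4$, put $M=\lceil\log k\rceil$. Run RFDS with
budget $\lfloor k/M\rfloor$ for each of the angles $l\pi/(2M)$, $1\le l\le M$, and
keep the output with the smallest $\|\hat\br\|$. One of these angles is at least
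$\theta$ and has exponent at least $\alpha-1/M$. The residual bound of
Theorem~\ref{thm:res} therefore holds with an extra factor $O(\log^\alpha k)$.
\end{remark}

\section{Optimality of the rate}\label{sec:lower}

A \emph{deterministic dual method with budget $k$} knows $\A$, $\cG$, $\sigma$,
$\theta$ and $R$. It evaluates $\cF^{-1}$ at $k$ adaptively chosen points and returns
any pair $(\hat\x,\hat\y)$. No linear span condition is imposed. For $\z\in\R^m$ we
write $\z=(\z',z'')$, where $z''$ is the last coordinate.

\begin{theorem}\label{thm:lower}
Let $\sigma,L,R>0$, $k\ge1$, $m=n=2k+3$, $\A=\sqrt{\sigma L}\,I$, $\y_0=0$, and
$\cG=\partial g$ with $g(\z)=R\|\z'\|$. Let $\lambda\in[\frac12,1)$ and
$\nu:=(1-\lambda)^\alpha/\lambda$. For every deterministic dual method with budget
$k$, there is an affine $\sigma$-strongly monotone $\cF$ satisfying
Assumption~\ref{as} such that $\|\y_*\|=R$, the map $T$ is
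$(\nu L/20)$-strongly monotone, and
\[
\|\hat\y-\y_*\|\ge\lambda^kR,\qquad
\res(\hat\y)\ge\frac{\nu\lambda^k}{20}\,LR,\qquad
\sigma\|\hat\x-\x_*\|^2\ge\frac{\nu\lambda^{2k}\sin^2\theta}{100}\,LR^2 .
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

For $\lambda=k/(k+1)$ we have $\lambda^k\ge1/e$ and $\nu\ge(k+1)^{-\alpha}$, so
\[
\res(\hat\y)\ge\frac{LR}{55\,(k+1)^{\alpha}},\qquad
\sigma\|\hat\x-\x_*\|^2\ge\frac{\sin^2\theta\;LR^2}{740\,(k+1)^{\alpha}} .
\]
For each fixed $\theta$, the first two bounds of Theorem~\ref{thm:main} are
therefore optimal up to constants. So is the gap bound when $\gamma=R$, because the
gap dominates $\sigma\|\x(\hat\y)-\x_*\|^2$ and $\x(\hat\y)$ costs one more
evaluation. When $\theta=\pi/p$, the affine map $\cF$ is $p$-cyclically monotone by
Lemma~\ref{lem:examples}. Hence $2-2/p$ is the optimal exponent for that class too.

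Next, given $\kappa\ge40$, choose $\lambda\in[\frac12,1)$ with $\nu=20/\kappa$. Then
$T$ is $(L/\kappa)$-strongly monotone and $1-\lambda\le\nu^{1/\alpha}$, so
$\|\hat\y-\y_*\|\ge R\exp(-40k/\kappa^{1/\alpha})$. This matches
Corollary~\ref{cor:linear}.

\begin{remark}
The lower bound concerns the oracle $\cF^{-1}$ used
in~\cite{kf16,tseng91,bt14}. Resolvents of $\cF$ with arbitrary step sizes are a
stronger oracle, and they allow faster primal rates~\cite{bot15}.
\end{remark}

\section{Conclusions}\label{sec:conc}

For each fixed angle $\theta\in(0,\pi/2]$, the best dimension-free rate of
deterministic dual methods with a prescribed budget has order
$1/k^{2-2\theta/\pi}$, both for the dual residual and for the squared primal
distance. The exponents $2$ for convex minimization and $1$ for monotone inclusions
are the two ends of this scale. Our constant grows as $\theta\to0$, and we have not
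shown that it can be taken independent of $\theta$. We also leave open whether a
method with short memory attains the rate, and whether the lower bound extends to
randomized methods.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:coef}}\label{app:coef}

The main task is to show that $\tau_j^2=O(j^{-\alpha})$. We identify $\tau_j$ with a
boundary value of a solution of the elliptic problem, and we show that the energy of
this solution decays near $I_j$. Deriving energy decay from an isoperimetric or
Wirtinger inequality is a classical technique for planar elliptic
equations~\cite{morrey38,piccinini72}. We use the following form of the
isoperimetric inequality in a sector.

\begin{lemma}\label{lem:iso}
Let $\beta\in(0,\pi)$, and let $\Phi:[0,\pi]\to\mathbb C$ be an absolutely
continuous curve of length $\ell$ with $\Phi(0)\in\R$ and
$\Phi(\pi)\in e^{\ii\beta}\R$. Then
$\operatorname{Im}\int\bar\Phi\,d\Phi\le\ell^2/\beta$.
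\end{lemma}

\begin{proof}
Reparametrize $\Phi$ to have constant speed $\ell/\pi$. The function
$e^{-\ii\beta\varphi/\pi}\Phi(\varphi)$ is real at both ends, so conjugate
reflection extends it to a $2\pi$-periodic Lipschitz function. Let $a_l$ be its
Fourier coefficients and put $\lambda_l:=l+\beta/\pi$. Parseval's identity gives
\[
\operatorname{Im}\int_0^\pi\bar\Phi\,\Phi'=\pi\sum_{l\in\mathbb Z}\lambda_l|a_l|^2,
\qquad
\frac{\ell^2}{\pi}=\int_0^\pi|\Phi'|^2=\pi\sum_{l\in\mathbb Z}\lambda_l^2|a_l|^2 .
\]
The claim follows because $\lambda_l\le(\pi/\beta)\lambda_l^2$ for every integer $l$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coef}]
Write $s:=\sin\theta$.

\medskip\noindent\emph{Step 1: the sum.}
By~\eqref{eq:factor}, the sum equals $\one^\top P\one=s\|u_\one\|_W^2$. On almost
every vertical segment above $I_l$, the function $u_\one$ falls from $1$ to $0$ over
length $N$, and $W\ge l^\alpha$ there. Hence
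$\|u_\one\|_W^2\ge\sum_{l=1}^N l^\alpha/(2N)\ge N^\alpha/6$.

\medskip\noindent\emph{Step 2: a bound on $d_j$.}
Let $\ba:=U^{-1}\e_j$. Then $a_l=0$ for $l<j$ and $a_j=1$. Also $(P\ba)_j=d_j$ and
$(P\ba)_l=0$ for $l>j$. Thus $d_j=\ba^\top P\ba=s\|u_\ba\|_W^2$.

The function $\psi:=(1-2\dist(\cdot,I_j))_+$ has $[\psi]=\e_j$ and
$\|\psi\|_W^2\le3(j+\frac32)^\alpha\le19j^\alpha$. Since
$d_j=\cB(\psi,u_\ba)\le\|\psi\|_W\|u_\ba\|_W$, we get
\begin{equation}\label{eq:dj}
d_j\le19j^\alpha/s .
\end{equation}
As $\tau_1=\tilde\tau_1=1$, this settles $j=1$. From now on fix $j\ge2$.

\medskip\noindent\emph{Step 3: $\tau_j$ as a boundary value.}
Define $\bb\in\R^N$ by $b_l=1$ for $l<j$ and $(U\bb)_l=0$ for $l\ge j$. Then
$(P\bb)_l=0$ for $l\ge j$, and $\tau_j=(U(\one-\bb))_j=1-b_j$. So the function
$u:=1-u_\bb$ vanishes on $I_1,\dots,I_{j-1}$, equals $\tau_j$ on $I_j$, is constant
on each later segment, and equals $1$ on the top side. By~\eqref{eq:Pdef},
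\begin{equation}\label{eq:weak}
\cB(\psi,u)=0\qquad\text{for all $\psi\in\cH$ that vanish on $I_1,\dots,I_{j-1}$.}
\end{equation}
Taking $\psi=\min\{u,0\}$ gives $s\|\psi\|_W^2=0$. Hence $u\ge0$ and $\tau_j\ge0$.
The same argument for the transposed form, whose matrix is $P^\top$, gives
$\tilde\tau_j\ge0$.

Let $\chi_0(\xi)$ equal $1$ on $[0,j]$, vanish for $\xi\ge2j$, be constant on every
interval $[l-\frac12,l]$, and have slope $-2/j$ on the rest of $[j,2j]$. The
function $\psi:=\chi_0(\xi)(1-\eta/j)_+$ lies in $\cH$, agrees with $u_\bb$ on
$I_1,\dots,I_{j-1}$, and has $\|\psi\|_W^2\le10(1+2j)^\alpha\le90j^\alpha$.
By~\eqref{eq:weak}, $s\|u_\bb\|_W^2=\cB(\psi,u_\bb)$, and so
\begin{equation}\label{eq:total}
\|u\|_W^2\le90j^\alpha/s^2 .
\end{equation}

\medskip\noindent\emph{Step 4: a conjugate function.}
Equation~\eqref{eq:weak} holds for all smooth $\psi$ with compact support in the
simply connected domain $\Omega$. Hence there is $v\in H^1(\Omega)$ with
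\begin{equation}\label{eq:conj}
\nabla v=W\bigl(\c```
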